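\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,graphicx,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}

\title{Joint Lower Bounds in Dimension and Condition Number for Two-Point
Zeroth-Order Optimization under the Polyak--{\L}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
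\citet{ye} proved a high-probability last-iterate bound for same-sample
two-point Gaussian zeroth-order SGD whose noise term is
$\widetilde{\mathcal O}(dL\sigma^2/(\mu^2T))$. That proof uses strong convexity
only through the Polyak--{\L}ojasiewicz (PL) inequality and uniqueness of the
minimizer. We show that, on this larger class, only logarithmic factors can be
removed from the noise term. For every $d\ge100$ and every condition number
$\kappa=L/\mu$, any algorithm making $T$ two-point queries has, on some instance
with initial gap at most $\Delta$, error
\[
 \Omega\!\left(\min\left\{\Delta,\ \frac{dL\sigma^2}{\mu^2T}\right\}\right)
\]
with probability at least $3/4$. The noise in these instances is a Gaussian
affine function. Even with exact values and directional derivatives,
$\Omega(d\kappa)$ queries are needed to reduce the gap by a fixed constant
factor. Conversely, for $\Delta\le\sigma^2/\mu$, $\log(1/\delta)\le\kappa$, and
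a small smoothing radius, Ye's recursion has error
$\mathcal O(dL\sigma^2/(\mu^2T))$ with probability $1-\delta$. The lower bounds
require no relation between $d$ and $\kappa$. They come from a smooth nonconvex
valley whose course is concealed at every scale.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\RR^d}f(x)=\EE_\xi[f(x;\xi)]
\end{equation}
when each sample function $f(\cdot;\xi)$ can be evaluated at only two points.
For $L$-smooth, $\mu$-strongly convex objectives with sub-Gaussian gradient
noise, \citet{ye} analyzes stochastic approximation along Gaussian directions.
Write $\kappa=L/\mu$ and $T_0=32d\kappa$, and let $\Delta$ bound the initial
gap. Apart from the smoothing bias, the guarantee is
\begin{equation}\label{eq:ye}
 f(x_T)-f^*\lesssim\frac{T_0\Delta}{T+T_0}
 +\frac{d\kappa\sigma^2}{\mu(T+T_0)}\,\log(T+T_0)\,\Gamma_T(\delta)
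\end{equation}
with probability $1-\delta$. Here $\Gamma_T(\delta)\ge\log(1/\delta)$ is a
logarithmic confidence factor, assumed to be $\mathcal O(T_0)$.

Both terms of Eq.~\eqref{eq:ye} contain the product $d\kappa$. Strong convexity
enters the proof in two places: Proposition~1 of \citet{ye} needs a unique
stationary point, and Lemma~1 of that paper needs the PL inequality
$\norm{\nabla f}^2\ge2\mu(f-f^*)$. We ask whether any algorithm can avoid the
product $d\kappa$ under the hypotheses that the proof uses.

The first difficulty is to multiply the two costs. Estimating one gradient
explains the factor $d$. To obtain $d\kappa$, one must force about $\kappa$
estimation problems to be solved in sequence. The usual chain constructions
spend a new, nearly orthogonal direction on each problem. They therefore say
little once $\kappa$ is much larger than $d$.

The second difficulty appears when the chain is folded into a fixed dimension.
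It then becomes a long valley, and a deep valley of a smooth function must be
wide. An algorithm can locate its walls and follow them in long strides,
skipping most of the estimation problems. We prevent this by repeatedly
widening the walls into a room whose position says nothing about the course of
the valley inside it. The valley leaves each room through a small door at a
random position.

\paragraph{Contributions.}
All lower bounds below hold for every $d\ge100$ and for arbitrary adaptive
randomized algorithms.
\begin{enumerate}[(i)]
\item On smooth PL objectives, two-point algorithms have worst-case error
$\Omega(\min\{\Delta,d\kappa\sigma^2/(\mu T)\})$. A delay of order
$T_0\asymp d\kappa$ is unavoidable even without noise
(Theorem~\ref{thm:lower}).
\item When $\log(1/\delta)\le\kappa$, both logarithmic factors in
Eq.~\eqref{eq:ye} can be deleted without changing the method
(Theorem~\ref{thm:upper}). For $\Delta\le\sigma^2/\mu$ and
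$e^{-\kappa}\le\delta\le1/2$, this determines the minimax error up to
universal constants (Corollary~\ref{cor:minimax}).
\item Finding an $\varepsilon$-stationary point of a smooth function takes
$\Omega(dL\Delta/\varepsilon^2)$ exact values and directional derivatives once
$L\Delta/\varepsilon^2$ exceeds a constant, however large this ratio is
compared with $d$ (Corollary~\ref{cor:stationary}).
\end{enumerate}

After a discussion of earlier work, Section~\ref{sec:prelim} fixes the model
and Section~\ref{sec:main} states the results. Section~\ref{sec:analysis}
builds the hard instances and derives the lower bounds from six lemmas. The
appendices prove these lemmas and the upper bound.

\subsection{Related Work}

\paragraph{Two-point lower bounds for convex objectives.}
\citet{duchi} identified the dimension cost of two-point feedback in convex
optimization. \citet[Theorem~10]{prokhorov} give a strongly convex version,
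which corresponds to error $\Omega(d\sigma^2/(\mu T))$. Our noise bound is
larger by the factor $\kappa$, on the larger PL class.

\paragraph{First-order optimization under the PL condition.}
The rate $\mathcal O(1/T)$ with constant proportional to $L/\mu^2$ is classical
for SGD \citep{karimi}. \citet{yue} proved a deterministic lower bound linear
in $\kappa$. \citet{masiha} obtained the stochastic lower bound
$\Omega(\kappa\sigma^2/(\mu\varepsilon))$, and \citet{ou} treat heavy-tailed
noise, in a dimension that grows with $\kappa$ and $1/\varepsilon$. These
arguments use chains in the tradition of \citet{carmon} and \citet{arjevani}.
They count gradients and contain no factor $d$.

\paragraph{Joint zeroth-order lower bounds.}
\citet{xia} and \citet{zhangballs} study products of dimension and accuracy in
nonconvex stationarity problems. With $n=L\Delta/\varepsilon^2$, the
exact-value bound $\Omega(dn)$ of \citet{xia} holds for $d\gtrsim n\log n$; see
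\citet[Table~1]{peng}. For deterministic algorithms and $n\le d/\log(ed)$,
\citet{peng} prove the same order when gradient projections are also available
and are charged by rank. They leave the randomized case open.
Corollary~\ref{cor:stationary} settles it for $d\ge100$ and $n$ above a
constant, with no upper bound on $n$. Table~\ref{tab:compare} summarizes the
comparison.

\paragraph{Hidden paths.}
Hiding a minimum at the end of a random path goes back to \citet{aldous}, and
\citet{zhangclock} reserves coordinates to serve as a clock along the path.
Smooth valleys in low dimension appear in \citet{vavasis}, \citet{bubeck}, and
\citet{hollender}; the second of these uses unpredictable random walks. We use
these ideas. Our additions are the nested rooms and their combination with a
$(d-1)$-dimensional estimation problem at every bounded stretch of the path.
Bounding mutual information by Fisher information through a logarithmic Sobolev
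inequality is also a known technique \citep{aras}.

\begin{table}[tb]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{lllll}
\hline
\textbf{Reference}&\textbf{Problem}&\textbf{Oracle}&\textbf{Queries needed}
&\textbf{Dimension}\\ \hline
\citet{prokhorov}&Strongly convex&Two-point&$d\sigma^2/(\mu\varepsilon)$
&Unrelated to $\kappa$\\
\citet{ou}&PL&Stochastic gradient&$\kappa\sigma^2/(\mu\varepsilon)$
&Grows with $\kappa$, $1/\varepsilon$\\
\citet{xia}&Stationarity&Exact value&$dn$&$d\gtrsim n\log n$\\ \hline
Theorem~\ref{thm:lower}(a)&PL&Two-point&$d\kappa\sigma^2/(\mu\varepsilon)$
&$d\ge100$\\
Theorem~\ref{thm:lower}(b)&PL&Exact value and slope&$d\kappa$&$d\ge100$\\
Corollary~\ref{cor:stationary}&Stationarity&Exact value and slope&$dn$
&$d\ge100$\\ \hline
\end{tabular}}
\caption{Lower bounds, up to constants, for a sufficiently small target
accuracy $\varepsilon$. Here $n=L\Delta/\varepsilon^2$, and a slope is one
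directional derivative. The second row shows only the finite-variance noise
term.}
\label{tab:compare}
\end{table}

\section{Preliminaries and Assumptions}\label{sec:prelim}

\subsection{Preliminaries}

In each of its $T$ rounds, a \emph{two-point algorithm} selects $x,x'\in\RR^d$
and observes $f(x;\xi)$ and $f(x';\xi)$ for one fresh sample $\xi$. An
\emph{exact algorithm} instead selects $x,u\in\RR^d$ and observes $f(x)$ and
$\ip{\nabla f(x),u}$. In both models, the queries and the output $\widehat x$
are arbitrary measurable functions of earlier observations and internal
randomness. The algorithm knows $d,L,\mu,\sigma,\Delta$, and $T$.

The method of \citet{ye} is a two-point algorithm. Starting from $x_0=0$, it
draws $u_i\sim\mathcal N(0,I_d)$ and sets
\begin{equation}\label{eq:alg}
 x_{i+1}=x_i-\frac{4d}{\mu(i+T_0)\norm{u_i}^2}\cdot
 \frac{f(x_i+\alpha u_i;\xi_i)-f(x_i-\alpha u_i;\xi_i)}{2\alpha}\,u_i,
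 \qquad T_0=32d\kappa .
\end{equation}
The letters $c$ and $C$ denote positive universal constants that may change
from line to line.

\subsection{Assumptions}

Let $L\ge\mu>0$ and $\sigma,\Delta>0$.

\begin{assumption}\label{ass:f}
The function $f$ has an $L$-Lipschitz gradient and a unique minimizer, with
value $f^*$. Moreover, $f(0)-f^*\le\Delta$ and
$\norm{\nabla f(x)}^2\ge2\mu(f(x)-f^*)$ for all $x$.
\end{assumption}

\begin{assumption}\label{ass:noise}
Almost every $f(\cdot;\xi)$ has an $L$-Lipschitz gradient. For every $x$, the
error $e(x;\xi)=\nabla f(x)-\nabla f(x;\xi)$ has mean zero and satisfies
\[
 \EE\exp\bigl(\lambda\norm{e(x;\xi)}^2\bigr)\le\exp(\lambda\sigma^2),
 \qquad0<\lambda<\sigma^{-2}.
\]
\end{assumption}

Assumption~\ref{ass:noise} combines Assumptions~2 and~3 of \citet{ye}. Our
examples have the form
\begin{equation}\label{eq:affine}
 f(x;\xi)=f(x)+\ip{\xi^{(1)},x}+\xi^{(0)},\qquad
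 \xi^{(1)}\sim\mathcal N\Bigl(0,\frac{\sigma^2}{4d}I_d\Bigr),
\end{equation}
where $\xi^{(0)}$ is an independent centered Gaussian scalar. They satisfy
Assumption~\ref{ass:noise} because
$(1-\lambda\sigma^2/(2d))^{-d/2}\le e^{\lambda\sigma^2}$. The assumption leaves
the variance of $\xi^{(0)}$ unrestricted, and this term cancels in
Eq.~\eqref{eq:alg}.

\section{Main Results}\label{sec:main}

\begin{theorem}[Joint lower bounds]\label{thm:lower}
There is a universal $c>0$ such that the following statements hold for all
$d\ge100$, $L\ge\mu>0$, $\sigma,\Delta>0$, and $T\ge1$.
\begin{enumerate}[(a)]
\item For every two-point algorithm with $T$ rounds, there is an instance of
the form \eqref{eq:affine}, satisfying Assumptions~\ref{ass:f}
and~\ref{ass:noise}, on which
\[
 \PP\left(f(\widehat x)-f^*\ge
 c\min\left\{\Delta,\frac{dL\sigma^2}{\mu^2T}\right\}\right)\ge\frac34 .
\]
\item For every exact algorithm with $T\le cd\kappa$ rounds, there is an $f$
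satisfying Assumption~\ref{ass:f} on which
$\PP(f(\widehat x)-f^*\ge c\Delta)\ge3/4$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Last-iterate rate without logarithms]\label{thm:upper}
Let Assumptions~\ref{ass:f} and~\ref{ass:noise} hold, and let $d\ge5$,
$\alpha>0$, and $e^{-\kappa}\le\delta<1$. With probability at least $1-\delta$,
the recursion \eqref{eq:alg} satisfies
\[
 f(x_T)-f^*\le C\left[\frac{T_0\Delta}{T+T_0}
 +\frac{dL\sigma^2}{\mu^2(T+T_0)}+\frac{d^2L^2\alpha^2}{\mu}\right].
\]
\end{theorem}

The third term is at most the second if
$\alpha^2\le\sigma^2/(\mu Ld(T+T_0))$. Ye's choice $\alpha^2=1/(d(T+T_0))$
meets this condition when $\sigma^2\ge\mu L$.

Let $\mathcal R_T(\delta)$ be the infimum of the errors that a two-point
algorithm can guarantee with probability $1-\delta$ after $T$ rounds, uniformly
under Assumptions~\ref{ass:f} and~\ref{ass:noise}.

\begin{corollary}[Minimax error]\label{cor:minimax}
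If $d\ge100$, $\Delta\le\sigma^2/\mu$, and $e^{-\kappa}\le\delta\le1/2$, then,
for every $T\ge1$ and with universal constants,
\[
 \mathcal R_T(\delta)\asymp\min\left\{\Delta,\frac{dL\sigma^2}{\mu^2T}\right\}.
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(a). Returning $0$ gives error at
most $\Delta$. Since $T_0\Delta\le32dL\sigma^2/\mu^2$, Theorem~\ref{thm:upper}
with a small $\alpha$ gives the other upper bound.
\end{proof}

\begin{corollary}[Stationary points]\label{cor:stationary}
Let $d\ge100$ and $L\Delta/\varepsilon^2\ge C$. Suppose that an algorithm
returns $\widehat x$ with $\norm{\nabla f(\widehat x)}\le\varepsilon$, with
probability at least $1/2$, for every $f$ with $L$-Lipschitz gradient and
$f(0)-\inf f\le\Delta$. If it is exact, it needs $cdL\Delta/\varepsilon^2$
rounds. If it is a two-point algorithm that succeeds under
Assumption~\ref{ass:noise}, it needs $cdL\Delta\sigma^2/\varepsilon^4$ rounds.
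\end{corollary}

\begin{remark}[Scope of the results]
For large $\kappa$ the hard instances are nonconvex. Theorem~\ref{thm:lower}
therefore does not assert that the factor $\kappa$ is needed under strong
convexity. It shows that removing this factor from Eq.~\eqref{eq:ye}, by any
two-point method, requires a property beyond Assumption~\ref{ass:f}. Part~(a)
concerns two evaluations per sample; three collinear evaluations can cancel the
noise in Eq.~\eqref{eq:affine}. Part~(b) identifies the time scale $T_0$, but
not the best decay of the initial gap after that time. Neither the threshold
$100$ nor the universal constants have been optimized.
\end{remark}

\section{Lower-Bound Analysis for Zeroth-Order Algorithms}\label{sec:analysis}

We first work at unit scale, with a valley of length $n$ that will later be
proportional to $\kappa$. Write $x=(t,z)\in\RR\times\RR^p$, where $p=d-1$, and
call $t$ the \emph{time} of $x$. Fix a smooth nondecreasing function $\psi$
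that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\[
 \chi(r)=\psi(2-r),\qquad \omega(r)=(1-r^2/9)_+^3,\qquad w(a)=(1+a)^{3/5}.
\]
Thus $\chi(r)=1$ for $r\le1$ and $\chi(r)=0$ for $r\ge2$.

The construction uses a small constant $\epsilon_0$ and a large constant
$\ell_*$, both chosen in terms of $\psi$ alone. Once they are fixed, later
constants may depend on them.

\subsection{A Random Path through Nested Rooms}

Let $n\ge\ell_*^{9/8}$ be real. Set $\ell_k=n^{(8/9)^{m-k}}$ for
$0\le k\le m+1$, where $m\ge1$ is chosen so that
$\ell_*\le\ell_0<\ell_*^{9/8}$. Put $\rho_k=\ell_k^{3/4}$ and $w_k=w(\ell_k)$.
These scales are separated by powers of $\ell_k$:
\begin{equation}\label{eq:scales}
 w_k\le2\ell_k^{3/5},\qquad\rho_{k-1}=\ell_k^{2/3},\qquad
 \rho_k=\ell_k^{3/4},\qquad\ell_{k-1}=\ell_k^{8/9}.
\end{equation}
In particular, $2\le w_k\le w_{k+1}\le\rho_k\le\rho_{k+1}/2$ and
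$\ell_{m+1}\ge4n$.

A \emph{room} $v$ of level $k$ is an interval $I_v=[a_v,a_v+\ell_k)$. The root
is $[0,n)$ and has level $m$. From left to right, a room of level $k$ consists
of:
\begin{enumerate}
\item an \emph{entrance} of length $\rho_k$;
\item $K_k$ repetitions of a \emph{corridor} of length $\rho_k$ followed by a
child room of level $k-1$;
\item one last corridor of length $\rho_k$;
\item an \emph{exit}, which starts at a time $a_v'$ and fills the rest of
$I_v$.
\end{enumerate}
Here $K_0=0$ and $K_k=\lfloor(\ell_k-3\rho_k)/(\ell_{k-1}+\rho_k)\rfloor$ for
$k\ge1$, so the exit has length at least $\rho_k$. Rooms of level $0$ are
called \emph{leaves}. This layout is deterministic.

Each corridor receives an independent \emph{key}, uniform on the unit sphere of
$\RR^p$. We define a continuous path $\gamma:\RR\to\RR^p$ from left to right.
It is zero for $t\le0$, and it is constant on entrances, on exits, and for
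$t\ge n$. The \emph{center} of a room is $c_v=\gamma(a_v)$. On a corridor
$[a,a+\rho_k]$ of a level-$k$ room $v$, with key $\theta$, let
\begin{equation}\label{eq:path}
 \gamma(t)=(1-\lambda)\gamma(a)+\lambda(c_v+\rho_k\theta),\qquad
 \lambda=\psi\bigl((t-a)/\rho_k\bigr).
\end{equation}

\begin{lemma}[Layout and path]\label{lem:path}
At least $n/(4\ell_0)$ leaves lie in $[0,n/2]$. The path is smooth, and
$\norm{\gamma(t)-c_v}\le2\rho_k$ throughout a room $v$ of level $k$. On the
corridors of that room, $\norm{\gamma'}\le C$ and
$\norm{\gamma''}\le C/\rho_k$.
\end{lemma}

\subsection{The Hard Objective}

The valley is a superposition of layers, one for each $s>0$. Layer $s$ is
present at times $t\ge s$, and its \emph{age} is $t-s$. For a room $v$ of level
$k$, set
\[
 R_v(t)=4\rho_k\,\psi\bigl((t-a_v)/\rho_k\bigr),\qquad
 \phi_v(t)=\psi\bigl((t-a_v')/\rho_k\bigr).
\]
Define the \emph{path piece} and the \emph{room piece} by
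\[
 P_s(t,z)=\chi\left(\frac{\norm{z-\gamma(t)}}{w(t-s)}\right),\qquad
 P_{s,v}(t,z)=\chi\left(\frac{\norm{z-c_v}}{w(t-s)+R_v(t)}\right).
\]
If no room satisfies $t\in I_v$ and $a_v>s$, let $U_s=P_s$. Otherwise take the
largest such room $v$ and let
\begin{equation}\label{eq:layer}
 U_s=(1-\phi_v)P_{s,v}+\phi_vP_s .
\end{equation}
Such a layer widens in the entrance of $v$ and then ignores the path. During
the exit it fades away, except in a narrow door around the path.

With integrals over $[0,t]$ interpreted as zero for $t\le0$, define
\begin{align}
 W(x)&=\omega(\norm{z-\gamma(t)})+2\int_0^t\psi(s)U_s(t,z)\,ds,\notag\\
 B(x)&=-t+2\int_0^t\psi(s)\,ds+\tfrac12(t-n)_+^2
 +\epsilon_0\left(\sqrt{1+\norm z^2}+\frac{\norm x^2}{2n}\right),\notag\\
 F(x)&=B(x)-\chi\bigl(t/(2n)\bigr)W(x).\label{eq:F}
\end{align}
For $1\le t\le n$, the function $F$ decreases at about unit rate along the
path and increases at about unit rate far from it. Let
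\[
 \cS=\{x:\ 3n/4\le t\le2n,\ W(x)>0\}.
\]

\begin{lemma}[Smoothness and the PL inequality]\label{lem:geometry}
There is a universal $C_1$ such that, for every choice of keys, $F$ has a
$C_1$-Lipschitz gradient and a unique minimizer, and
\[
 F(0)-F^*\le C_1n,\qquad F-F^*\le C_1n\norm{\nabla F}^2 .
\]
Outside $\cS$, we have $F-F^*\ge n/10$ and $\norm{\nabla F}>\epsilon_0/2$. For
$\norm x\ge5n$, the value $F(x)$ does not depend on the keys.
\end{lemma}

It remains to show that $\cS$ is hard to find.

\subsection{Hiding the Remainder of the Path}

Fix a leaf in $[0,n/2]$. Let $t_0$ be the start of its corridor and $\theta$
its key. Keys of earlier corridors are \emph{past keys}, and keys of later
corridors are \emph{future keys}. Write $\tau(x)=|t-t_0|$.

\begin{lemma}[Truncation at a leaf]\label{lem:hide}
There is a $C^1$ function $Z\ge0$ such that $Z$ and $\bar F=F+Z$ have the
following properties.
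\begin{enumerate}[(a)]
\item $Z>0$ on $\cS$, and $Z+\norm{\nabla Z}\le C(1+\tau)^{3/2}$ everywhere.
\item To each $x$ one can assign a corridor, depending only on $t$, whose key
is not a past key and has the following property. If $Z(x)>0$, that key lies in
a ball of radius $\frac15(1+\tau(x))^{-1/16}$ whose center depends only on $x$
and the other keys.
\item $\bar F$ does not depend on the future keys, and it depends on $\theta$
only in the slab $0\le t-t_0\le\ell_0$. The map
$x\mapsto\nabla_\theta\bar F(x)$ is $C$-Lipschitz. Given the past keys, the
restriction of $\bar F$ to any line is determined by two linear measurements of
$\theta$.
\end{enumerate}
\end{lemma}

Thus an algorithm can notice the difference between $F$ and $\bar F$ only by
estimating $\theta$ or by guessing a future key.

\subsection{Query Bounds}

The \emph{load} of a run on a leaf is the sum of $(1+\tau(x))^{-2}$ over all
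queried points $x$. Probabilities in the next three lemmas include the draw of
the keys.

\begin{lemma}[A lightly loaded leaf]\label{lem:load}
For any algorithm that queries at most $2T$ points, some fixed leaf in
$[0,n/2]$ has load at most $N_*=3200\,\ell_0T/n$ with probability at least
$0.99$.
\end{lemma}

\begin{lemma}[Noisy two-point queries]\label{lem:noisy}
There is a universal $c_1>0$ with the following property. Let $d\ge100$ and
$T\le c_1nd^2\varsigma^2$. Suppose that the samples are
$F(x)+\ip{\xi^{(1)},x}+\xi^{(0)}$, with independent
$\xi^{(1)}\sim\mathcal N(0,\varsigma^2I_d)$ and
$\xi^{(0)}\sim\mathcal N(0,M^2)$, where $M$ is large enough in terms of $n$ and
$T$. Then every two-point algorithm with $T$ rounds has
$\PP(\widehat x\in\cS)\le1/4$.
\end{lemma}

\begin{lemma}[Exact queries]\label{lem:exact}
There is a universal $c_2>0$ such that, for $d\ge100$, every exact algorithm
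with $T\le c_2nd$ rounds on $F$ has $\PP(\widehat x\in\cS)\le1/4$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $n=\kappa/(2C_1^2)$.

\paragraph{Large condition number.}
Suppose that $n\ge\ell_*^{9/8}$. For $0<\Delta'\le\Delta$, define $r$ by
$Lr^2n=\Delta'$ and set
\begin{equation}\label{eq:scaling}
 f(x)=\frac{Lr^2}{C_1}F(x/r).
\end{equation}
By Lemma~\ref{lem:geometry}, $f$ has an $L$-Lipschitz gradient, a unique
minimizer, and initial gap at most $\Delta'$. Also,
\[
 f-f^*\le\frac{C_1^2n}{L}\norm{\nabla f}^2=\frac1{2\mu}\norm{\nabla f}^2 .
\]
Hence Assumption~\ref{ass:f} holds. Outside $r\cS$, the error is at least
$\Delta'/(10C_1)$.

After rescaling, the noise \eqref{eq:affine} is that of Lemma~\ref{lem:noisy}
with
\[
 \varsigma^2=\frac{C_1^2\sigma^2}{4dL^2r^2}=\frac{\sigma^2}{8d\mu\Delta'}.
\]
That lemma applies to
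$\Delta'=\min\{\Delta,\ c_1d\kappa\sigma^2/(16C_1^2\mu T)\}$. By averaging,
some fixed choice of keys has $\PP(\widehat x\in r\cS)\le1/4$, which
proves~(a). For~(b), take $\Delta'=\Delta$ and use Lemma~\ref{lem:exact}.

\paragraph{Bounded condition number.}
Otherwise $\kappa\le C$, and the standard quadratic example suffices. Let
$f(x)=\frac\mu2\norm{x-r\theta}^2$, where $\theta$ is uniform on the unit
sphere of $\RR^d$ and $\mu r^2/2=\Delta'$. The error exceeds $\Delta'/25$
outside the event $\cE=\{\norm{\widehat x/r-\theta}\le1/5\}$. Condition on the
internal randomness of the algorithm.

For~(a), take $\xi^{(0)}=0$ and
$\Delta'=\min\{\Delta,d\sigma^2/(900\mu T)\}$. The answers in a round are
determined by the inner products of $\mu r\theta-\xi^{(1)}$ with two
orthonormal vectors. Lemma~\ref{lem:fisher} therefore applies in dimension $d$,
with $K=4T\mu\Delta'$ and $\varsigma^2=\sigma^2/(4d)$. By Lemma~\ref{lem:cap},
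$\QQ^0(\cE)\le5^{1-d}\le e^{-d}$. Hence
$\PP(\cE)\le(d/100+\log2)/d<1/4$.

For~(b), take $\Delta'=\Delta$. Each answer is determined by two linear
measurements of $\theta$, and $2T\le d/100$ when $c$ is small.
Lemmas~\ref{lem:cap} and~\ref{lem:linear} give $\PP(\cE)\le0.04+2^{-d}<1/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stationary}]
Use Eq.~\eqref{eq:scaling} with $r=2C_1\varepsilon/(L\epsilon_0)$ and
$n=\Delta/(Lr^2)\asymp L\Delta/\varepsilon^2$. Then
$\norm{\nabla f}>\varepsilon$ outside $r\cS$, and the rescaled noise has
$\varsigma^2\asymp\sigma^2/(d\varepsilon^2)$. Apply Lemmas~\ref{lem:exact}
and~\ref{lem:noisy}.
\end{proof}

\section{Conclusion}

On smooth PL objectives in any dimension $d\ge100$, the costs of dimension and
conditioning multiply. No two-point algorithm improves on the noise term
$dL\sigma^2/(\mu^2T)$, and exact values do not remove the initial delay of
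order $d\kappa$. When $\log(1/\delta)\le\kappa$, the recursion analyzed by
\citet{ye} attains this noise term without logarithmic loss. We have not
treated dimensions below $100$ or the sharp dependence on initial gaps larger
than $\sigma^2/\mu$.

\appendix

\section{Useful Lemmas}

The following three facts about a uniform point on a sphere are standard.

\begin{lemma}[Small balls]\label{lem:cap}
A uniform point on a $k$-dimensional round sphere of radius $R$ lies in a given
Euclidean ball of radius $r$ with probability at most $(r/R)^k$.
\end{lemma}

\begin{proof}
Work in the affine hull of the sphere. The part of the sphere inside the given
ball lies on the boundary of the intersection of two solid balls. This
intersection is convex and is contained in a ball of radius $r$. Surface area
is monotone under inclusion of convex bodies.
\end{proof}

\begin{lemma}[Exact linear measurements]\label{lem:linear}
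Let $\theta$ be uniform on the unit sphere of $\RR^p$, $p\ge99$. After at most
$p/100$ adaptively chosen linear measurements, its conditional law is uniform
on a sphere of dimension at least $p/2$. With probability at least $0.96$, the
radius of this sphere is at least $\sqrt3/2$.
\end{lemma}

\begin{proof}
Orthonormalize the measurement directions as they arrive. By rotational
invariance and induction, after $j$ measurements $\theta$ is conditionally
uniform on a sphere of dimension $p-j-1$, with some radius $r_j$. Moreover,
$\EE[r_{j+1}^2\mid\text{past}]=r_j^2(1-1/(p-j))$. Extra measurements only
decrease the radius, so for the last claim we may assume that there are exactly
$J=\lfloor p/100\rfloor$ of them. Then $\EE(1-r_J^2)=J/p\le0.01$, and Markov's
inequality applies.
\end{proof}

\begin{lemma}[Gaussian measurements]\label{lem:fisher}
Let $\theta$ be uniform on the unit sphere of $\RR^p$, $p\ge2$. Suppose that
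$Y_i=g_i(\theta)+\varsigma\eta_i$ for finitely many $i$, where the $\eta_i$ are
independent standard Gaussians and each $C^1$ function $g_i$ is chosen from
earlier observations. Assume that $\sum_i\sup_\theta\norm{\nabla g_i}^2\le K$
on every run. Let $\QQ$ be the joint law of $(\theta,Y)$ and $\QQ^0$ the
product of its marginals. Then, for every event $\cE$,
\[
 \KL(\QQ\|\QQ^0)\le\frac{K}{2(p-1)\varsigma^2},\qquad
 \QQ(\cE)\le\frac{\KL(\QQ\|\QQ^0)+\log2}{\log(1/\QQ^0(\cE))}.
\]
\end{lemma}

\begin{proof}
The logarithmic Sobolev inequality on the sphere \citep{mueller} states that,
for positive $C^1$ functions $q$,
\[
 \EE[q\log q]-\EE q\,\log\EE q
 \le\frac1{2(p-1)}\EE\frac{\norm{\nabla q}^2}{q}.
\]
Apply it to the likelihood $\theta\mapsto q_\theta(y)$ and integrate over $y$.
This bounds $\KL(\QQ\|\QQ^0)$ by
$\EE\norm{\nabla_\theta\log q_\theta(Y)}^2/(2(p-1))$. The score is the
martingale sum $\varsigma^{-1}\sum_i\eta_i\nabla g_i(\theta)$, whose second
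moment is at most $K/\varsigma^2$. The second inequality is data processing
applied to the indicator of $\cE$, and it holds for any two probability
measures.
\end{proof}

\section{Proofs of Section~\ref{sec:analysis}}

\subsection{Proofs for the Path and the Objective}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
In a room of level $k\ge1$, the length not covered by children is at most
$(K_k+4)\rho_k+\ell_{k-1}$. By Eq.~\eqref{eq:scales}, this is at most a
fraction $6\ell_k^{-1/9}$ of the room. Since $\ell_k\ge\ell_*^{(9/8)^k}$, these
fractions sum to at most $1/10$ for large $\ell_*$. The leaves inside $[0,n/2]$
therefore have total length at least $0.4n-\ell_0\ge n/4$.

The bound on $\norm{\gamma-c_v}$ follows by induction on the level. In a child
of $v$ it is at most $\rho_k+2\rho_{k-1}\le2\rho_k$, and corridors take convex
combinations. Smoothness and the derivative bounds follow from
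Eq.~\eqref{eq:path}, because $\psi$ is flat at $0$ and $1$ and the displacement
along a corridor is at most $4\rho_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Until the final paragraph, constants depend only on $\psi$. Write $w=w(t-s)$.

\paragraph{One layer.}
Fix $s$. The maximal rooms with $a_v>s$ are disjoint. In the entrance of such a
room, $\gamma=c_v$ and $R_v$ rises smoothly from zero. By its end, $\phi_v$ has
risen smoothly to one. Hence $U_s$ is smooth on $\{t\ge s\}$.

Suppose that Eq.~\eqref{eq:layer} applies with a room of level $k$. Its parent
starts no later than $s$, so $w\le w_{k+1}\le\rho_k$. The path piece has
nonzero weight only in the exit, where $\gamma$ is constant. Suppose instead
that Eq.~\eqref{eq:layer} does not apply and $t$ lies in a corridor of a
level-$k$ room. That room starts no later than $s$, so $w\le w_k\le\rho_k$.

By Lemma~\ref{lem:path}, every piece in use therefore has the form
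$P=\chi(\norm{z-c(t)}/r(t))$, where
\begin{equation}\label{eq:piece}
 r\ge w+2\norm{\gamma-c},\qquad\norm{c'}+|r'|\le C,\qquad
 \norm{c''}+|r''|\le C/w .
\end{equation}
The weights satisfy $|\phi_v'|\le C/w$ and $|\phi_v''|\le C/w^2$. Derivatives
of $P$ vanish unless $r\le\norm{z-c}\le2r$. The chain rule gives
\begin{equation}\label{eq:derivs}
 \norm{\nabla U_s}\le C/w,\qquad\norm{\nabla^2U_s}\le C/w^2,\qquad
 |\partial_tP|\le C\norm{\nabla_zP}.
\end{equation}

\paragraph{Smoothness.}
Since $U_s(s,z)=\chi(\norm{z-\gamma(s)})$,
\begin{equation}\label{eq:gradW}
 \nabla W=\nabla\bigl[\omega(\norm{z-\gamma(t)})\bigr]
 +2\psi(t)\chi(\norm{z-\gamma(t)})\,(1,0)+2\int_0^t\psi(s)\nabla U_s\,ds .
\end{equation}
The first two terms are $C$-Lipschitz. Between two points with times
$t\le t'$, Eq.~\eqref{eq:derivs} shows that the integral changes by at most
\[
 C\norm{x-x'}\int_0^\infty w(a)^{-2}\,da+C(t'-t)\le C\norm{x-x'} .
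\]
For $t\le4n$ we also have $0\le W\le1+8n$ and $\norm{\nabla W}\le Cn^{2/5}$.
Thus $\nabla F$ is $C$-Lipschitz.

In the same range of times, $W$ vanishes for $\norm z\ge Cn^{3/4}$, and hence
for $\norm z\ge n/2$. For $t\le0$ it equals $\omega(\norm z)$. This proves the
last assertion of the lemma.

\paragraph{The walls do not cancel.}
Let $G(x)$ be the sum of the magnitudes of all contributions to $\nabla_zW$.
That is, $G$ is $|\omega'(\norm{z-\gamma})|$ plus the integral, against
$2\psi(s)\,ds$, of the norms $\norm{\nabla_zP}$ with their weights in $U_s$.

If $\nabla_zP\ne0$, then $-\nabla_zP$ points along $z-c$, and
$\norm{z-c}\ge2\norm{\gamma-c}$ by Eq.~\eqref{eq:piece}. It therefore makes an
angle of at most $30^\circ$ with $\nu=(z-\gamma)/\norm{z-\gamma}$.
Consequently,
\begin{equation}\label{eq:radial}
 \ip{-\nabla_zW,\nu}\ge G/2 .
\end{equation}
If $z=\gamma$, then $G=0$ and any unit vector $\nu$ will do.

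By Eqs.~\eqref{eq:derivs} and~\eqref{eq:gradW},
\begin{equation}\label{eq:time}
 \partial_tW=2\psi(t)\chi(\norm{z-\gamma})-D+\mathcal O(G),\qquad
 D=2\int\psi(s)\phi_v'(t)(P_{s,v}-P_s)\,ds,
\end{equation}
where the integral is over the layers to which Eq.~\eqref{eq:layer} applies. In
an exit, $P_s>0$ implies $\norm{z-c_v}\le2w+2\rho_k\le w+4\rho_k$, so that
$P_{s,v}=1$. Hence $D\ge0$. If $\norm{z-\gamma}\le1$, all pieces equal one and
$D=0$.

\paragraph{Points with small gradient.}
Directly from Eq.~\eqref{eq:F},
\begin{equation}\label{eq:far}
\begin{aligned}
 |\partial_tF|&=1+\epsilon_0|t|/n&&\text{if }t\le0,\\
 \partial_tF&\ge t-n-Cn^{2/5}&&\text{if }t\ge n,\\
 \norm{\nabla_zF}&\ge\epsilon_0\norm z/n&&\text{if }\norm z\ge n.
\end{aligned}
\end{equation}
Suppose that $\norm{\nabla F(x)}\le\epsilon_0/2$. Then $0\le t\le2n$ and
$\norm z\le n$. In this region the cutoff in Eq.~\eqref{eq:F} equals one, and
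the last term of $B$ has gradient of norm at most $4\epsilon_0$.
Equation~\eqref{eq:radial} gives $G\le10\epsilon_0$. Since $|\omega'|\ge1/5$ on
$[1,2]$, a small $\epsilon_0$ forces $\norm{z-\gamma}\notin[1,2]$. By
Eq.~\eqref{eq:time},
\[
 \partial_tF=-1+2\psi(t)\bigl(1-\chi(\norm{z-\gamma})\bigr)+(t-n)_++D
 +\mathcal O(\epsilon_0).
\]
There are three cases.
\begin{itemize}
\item If $\norm{z-\gamma}>2$ and $t\ge1$, then
$\partial_tF\ge1-C\epsilon_0$, a contradiction.
\item If $\norm{z-\gamma}>2$ and $t<1$, then $\gamma(t)=0$.
Equation~\eqref{eq:radial} gives
$\ip{\nabla_zF,\nu}\ge\epsilon_0\norm z/\sqrt{1+\norm z^2}>\epsilon_0/2$,
again a contradiction.
\item If $\norm{z-\gamma}<1$, then
$\partial_tF=-1+(t-n)_++\mathcal O(\epsilon_0)$, so $t>n$.
\end{itemize}
Thus $\norm{\nabla F}>\epsilon_0/2$ outside the convex set
\[
 \Omega=\{n\le t\le2n,\ \norm{z-\gamma(n)}\le1\}\subset\cS .
\]

\paragraph{Function values.}
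Since $0\le W\le1+2\int_0^t\psi$,
\[
 -t-1+\tfrac12(t-n)_+^2\le F\le B .
\]
Hence $F^*\ge-n-2$, and $F(0)-F^*\le2n$ because $F(0)\le0$. Also,
$F^*\le F(n,\gamma(n))\le-n+2\epsilon_0n\le-0.9n$. If $F(x)\le-0.8n$, the
display forces $3n/4\le t\le2n$, and $B\ge-1$ forces $W(x)>0$. Therefore
$F-F^*\ge n/10$ outside $\cS$.

\paragraph{The PL inequality.}
On $\Omega$, the function $F$ is
$-t+\frac12(t-n)^2-\omega(\norm{z-\gamma(n)})$ plus a convex function. For
$\norm y\le1$ and $b=1-\norm y^2/9$,
\[
 -\nabla^2\bigl[\omega(\norm y)\bigr]
 =\tfrac23b^2I-\tfrac8{27}b\,yy^\top\succeq\tfrac14I .
\]
So $F$ is $\frac14$-strongly convex on $\Omega$. It is coercive and has no
stationary point outside $\Omega$. Its minimizer therefore lies in $\Omega$ and
is unique, and $F-F^*\le2\norm{\nabla F}^2$ on $\Omega$.

Now fix $\epsilon_0$. Equation~\eqref{eq:far} implies
$\norm x\le Cn(1+\norm{\nabla F})$ and
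$(t-n)_+\le\norm{\nabla F}+Cn^{2/5}$. Hence
\[
 F-F^*\le C\bigl(n+\norm x^2/n+(t-n)_+^2\bigr)
 \le Cn\bigl(1+\norm{\nabla F}^2\bigr).
\]
Outside $\Omega$ we have $1\le4\norm{\nabla F}^2/\epsilon_0^2$, which completes
the proof.
\end{proof}

\subsection{Proof for the Truncated Objective}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $v_0$ be the leaf and $v_1,\dots,v_m$ its ancestors. For $t\ge t_0$, the
room pieces of $v_0,\dots,v_{m-1}$ contribute to $W$ the smooth function
\[
 A(t,z)=2\sum_{k=0}^{m-1}\bigl(1-\phi_{v_k}(t)\bigr)
 \int_{a_{v_{k+1}}}^{a_{v_k}}\psi(s)\,
 \chi\left(\frac{\norm{z-c_{v_k}}}{w(t-s)+4\rho_k}\right)ds .
\]
It depends only on past keys. Let $H=W-A\ge0$ collect the remaining terms, and
define
\[
 Z=\chi\bigl(t/(2n)\bigr)\,\phi_{v_0}(t)\,H\quad(t\ge t_0),\qquad
 Z=0\quad(t<t_0).
\]
Then $Z$ is $C^1$, and it vanishes unless $a'_{v_0}\le t\le4n$.

\paragraph{Part (b).}
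Fix $t\in[a'_{v_0},4n]$, and regard $[n,4n]$ as part of the exit of the root.
Let $v_k$ be the smallest of $v_0,\dots,v_m$ that contains $t$. Then
$\tau\le4\ell_k$. There are three possible positions for $t$.

\emph{The exit of $v_k$.} Here $\gamma(t)=c_{v_k}+\rho_k\theta'$, where
$\theta'$ is the key of the last corridor of $v_k$. Besides the $\omega$ term,
$H$ contains only path pieces of age at most $\ell_{k+1}$; older layers belong
entirely to $A$. Thus $H>0$ implies $\norm{z-\gamma(t)}\le2w_{k+1}$. This
confines $\theta'$ to a ball of radius $2w_{k+1}/\rho_k$.

\emph{A corridor of $v_k$ after $v_{k-1}$.} Let $\theta'$ be its key. Let $u$
be the preceding child and $\theta''$ the key of the last corridor of $u$. For
a number $\lambda\in[0,1]$ determined by $t$,
\[
 \gamma(t)=(1-\lambda)(c_u+\rho_{k-1}\theta'')
 +\lambda(c_{v_k}+\rho_k\theta').
\]
The two centers depend on neither key, and one of the keys has coefficient at
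least $\rho_{k-1}/2$. Besides the $\omega$ term, $H$ contains only path pieces
of age at most $\ell_k$. Thus $H>0$ confines that key to a ball of radius
$4w_k/\rho_{k-1}$.

\emph{A child $u$ of $v_k$ after $v_{k-1}$.} Here $c_u=c_{v_k}+\rho_k\theta'$,
where $\theta'$ is the key of the corridor before $u$. All pieces in $H$ have
age at most $\ell_k$. Their centers are within $2\rho_{k-1}$ of $c_u$, and
their supports have radius at most $2(w_k+4\rho_{k-1})$. The $\omega$ term
obeys the same bounds. Thus $H>0$ implies $\norm{z-c_u}\le12\rho_{k-1}$, which
confines $\theta'$ to a ball of radius $12\rho_{k-1}/\rho_k$.

In each case the selected key is not a past key, and the center of the ball
depends only on $x$ and other keys. By Eq.~\eqref{eq:scales}, for large
$\ell_*$ the radius is at most
\[
 12\ell_k^{-1/15}\le\tfrac15(1+4\ell_k)^{-1/16}\le\tfrac15(1+\tau)^{-1/16}.
\]

\paragraph{Part (a).}
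In the first case above, the last corridor of $v_k$ lies between $t_0$ and $t$,
so $\tau\ge\rho_k=\ell_{k+1}^{2/3}$. In the other cases, the exit of $v_{k-1}$
lies between them, so $\tau\ge\rho_{k-1}=\ell_k^{2/3}$. Hence only layers of
age at most $\tau^{3/2}$ contribute to $H$. Each contribution has bounded value
and gradient, which gives the stated bound.

All of $v_0,\dots,v_{m-1}$ end by time $n/2+\ell_{m-1}<3n/4$. On $\cS$ we
therefore have $A=0$ and $Z=W>0$.

\paragraph{Part (c).}
Let $t_1$ be the end of the leaf. For $t\le t_0$ we have $\bar F=F$, and for
$t\ge t_1$ we have $\bar F=B-A$. In both regions $\bar F$ depends only on past
keys. For $t_0\le t\le t_1$,
\[
 \bar F=B-A-V\bigl(t,\ z-c_{v_0}-b(t)\theta\bigr),\qquad
 b(t)=\rho_0\psi\bigl((t-t_0)/\rho_0\bigr),
\]
where, with $\phi=\phi_{v_0}(t)$,
\[
 V(t,y)=(1-\phi)\left[\omega(\norm y)
 +2\left(\int_{a_{v_0}}^t+\ \phi\int_{a_{v_1}}^{a_{v_0}}\right)
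 \psi(s)\,\chi\left(\frac{\norm y}{w(t-s)}\right)ds\right].
\]
The function $V$ is deterministic. Its first two derivatives are bounded by a
universal constant, because $\ell_0$ and $\ell_1$ are bounded in terms of
$\ell_*$. The map $\nabla_\theta\bar F=b(t)\nabla_yV$ is therefore
$C$-Lipschitz on this slab. It vanishes at $t=t_0$ and $t=t_1$, so its
extension by zero is $C$-Lipschitz on $\RR^d$.

Finally, $V$ is radial in $y$, and
\[
 \norm{z-c_{v_0}-b\theta}^2
 =\norm{z-c_{v_0}}^2-2b\ip{\theta,z-c_{v_0}}+b^2 .
\]
Along the line through $(t,z)$ with direction $(u_t,u_z)$, the function
$\bar F$ is thus determined by $\ip{\theta,z-c_{v_0}}$ and $\ip{\theta,u_z}$.
\end{proof}

\subsection{Proofs for the Query Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:load}]
The times $t_0$ of distinct leaves are at least one apart. A queried point thus
contributes at most $2\sum_{j\ge1}j^{-2}<4$ to all loads together. By
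Lemma~\ref{lem:path}, some leaf in $[0,n/2]$ has expected load at most
$32\ell_0T/n$. Apply Markov's inequality.
\end{proof}

In the next two proofs, \emph{capping} an algorithm means choosing this leaf
and stopping, with output $0$, just before a round that would raise its load
above $N_*$. This rule uses no keys. By Lemma~\ref{lem:load}, it lowers the
probability of $\{\widehat x\in\cS\}$ by at most $0.01$.

\begin{proof}[Proof of Lemma~\ref{lem:noisy}]
For a function $h$, write $m_h(x,x')=(h(x)-h(x'))/\norm{x-x'}$. We may assume
that each query has $x\ne x'$ and $\norm x\le\norm{x'}$.

\paragraph{Reduction to difference quotients.}
The difference quotient $Y$ of the two answers has law
$\mathcal N(m_F(x,x'),\varsigma^2)$. Put $u=(x-x')/\norm{x-x'}$. Given $Y$, the
answer at $x$ is Gaussian with mean
\[
 F(x)+\ip{u,x}\bigl(Y-m_F(x,x')\bigr)
\]
and with a variance of at least $M^2$ that does not depend on $F$.

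Let $F^\circ$ be the objective for one fixed choice of keys. The difference
$F-F^\circ$ is bounded and Lipschitz, and it vanishes for $\norm x\ge5n$.
Replacing $F$ by $F^\circ$ in the conditional mean therefore changes that mean
by at most a number $K_n$ depending only on $n$. An algorithm that sees only
the quotients can thus simulate all answers to within $TK_n/M\le0.01$ in total
variation. From now on the algorithm sees only the quotients $Y_i$.

Cap this algorithm, and condition on its internal randomness and on the past
keys. After it stops, pad the observations with pure noise. Consider three laws
for the remaining keys and the observations. Under $\PP$ the answers come from
$F$, and under $\QQ$ they come from $\bar F$. The law $\QQ^0$ is the product of
the key and observation marginals of $\QQ$. Define
\[
 \cD=\frac1{2\varsigma^2}\sum_im_Z(x_i,x_i')^2,\qquad
 \cE=\{\cD>1/200\}\cup\{\widehat x\in\cS\}.
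\]
The hypothesis on $T$ gives $N_*/\varsigma^2\le Cc_1p^2$.

\paragraph{The event $\cE$ under independent keys.}
We claim that
\begin{equation}\label{eq:quotient}
 m_Z(x,x')^2\le C\sum_{y\in\{x,x'\}}(1+\tau(y))^3\,\mathbf 1\{Z(y)>0\}.
\end{equation}
By symmetry, suppose that $Z(x)\ge Z(x')$; we may also suppose that $Z(x)>0$.
If $\norm{x-x'}\ge1$, then $|m_Z|\le Z(x)$. Otherwise, bound $|m_Z|$ by the
gradient of $Z$ along the segment. Lemma~\ref{lem:hide}(a) gives the claim in
both cases.

Under $\QQ^0$, the queries and the output are independent of the remaining
keys. Since $(p-1)/16\ge5$, Lemmas~\ref{lem:hide}(b) and~\ref{lem:cap} give,
for each such point $y$,
\[
 \QQ^0\bigl(Z(y)>0\mid\text{observations}\bigr)\le5^{1-p}(1+\tau(y))^{-5}.
\]
Together with Eq.~\eqref{eq:quotient} and the cap on the load, this yields
$\EE_{\QQ^0}\cD\le C5^{1-p}N_*/\varsigma^2$. Recall that $Z>0$ on $\cS$. For
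small $c_1$, Markov's inequality gives
\[
 \QQ^0(\cE)\le(p^2+1)5^{1-p}\le e^{-p}.
\]

\paragraph{The event $\cE$ under the truncated objective.}
By Lemma~\ref{lem:hide}(c), $\norm{\nabla_\theta m_{\bar F}(x,x')}\le C$, and
this gradient vanishes unless one of the two points has $\tau\le\ell_0$. There
are at most $(1+\ell_0)^2N_*$ such rounds. Under $\QQ$ and $\QQ^0$, the future
keys are independent of $\theta$ and the observations, so they do not affect
the relative entropy. Lemma~\ref{lem:fisher} gives, for small $c_1$,
\[
 \KL(\QQ\|\QQ^0)\le\frac{CN_*}{p\varsigma^2}\le\frac p{100},\qquad
 \QQ(\cE)\le\frac{p/100+\log2}{p}\le0.02 .
\]

\paragraph{Return to the true objective.}
Define a law $\PP'$ as follows. Answer from $F$ until the first query that
takes the running sum in $\cD$ above $1/200$. Answer that query and all later
ones from $\bar F$. The chain rule gives $\KL(\QQ\|\PP')\le1/200$, so Pinsker's
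inequality bounds the total variation distance between $\QQ$ and $\PP'$ by
$0.05$. The laws $\PP$ and $\PP'$ agree on $\{\cD\le1/200\}$, which contains
$\cE^c$. Therefore
\[
 \PP(\widehat x\notin\cS)\ge\PP(\cE^c)=\PP'(\cE^c)\ge0.98-0.05 .
\]
Undoing the conditioning, the cap, and the simulation leaves a success
probability of at most $0.09$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Cap the algorithm, condition on its internal randomness and on the past keys,
and run it on $\bar F$. By Lemma~\ref{lem:hide}(c), the run is determined by at
most $2(1+\ell_0)^2N_*$ adaptive linear measurements of $\theta$. For small
$c_2$, this number is at most $p/100$.

Condition also on these measurements. The future keys remain independent and
uniform. By Lemma~\ref{lem:linear}, except with probability $0.04$, the key
$\theta$ is uniform on a sphere of dimension at least $p/2$ and radius at least
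$\sqrt3/2$. In that case Lemmas~\ref{lem:hide}(b) and~\ref{lem:cap} show that a
query point or output $y$ has $Z(y)>0$ with conditional probability at most
\[
 \bigl(\tfrac14(1+\tau(y))^{-1/16}\bigr)^{p/2}\le2^{-p}(1+\tau(y))^{-2}.
\]
The sum over all these points is at most $2^{-p}(N_*+1)\le0.01$.

Since $Z\ge0$ is differentiable, $Z(y)=0$ implies $\nabla Z(y)=0$. If $Z$
vanishes at all these points, the runs on $F$ and $\bar F$ therefore coincide,
and the output lies outside $\cS$. The original algorithm succeeds with
probability at most $0.01+0.04+0.01$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Write $T_i=i+T_0$, $N=T+T_0$, $\Delta_i=f(x_i)-f^*$, and
$h_i=4d/(\mu T_i)\le1/(8L)$. Let $\bar u_i=u_i/\norm{u_i}$ and
\[
 a_i=\ip{\bar u_i,\nabla f(x_i)},\qquad b_i=\ip{\bar u_i,e(x_i;\xi_i)},\qquad
 \Lambda=\log(4/\delta)\le3\kappa .
\]
We use two consequences of Assumption~\ref{ass:noise} from
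\citet[Lemmas~4 and~5]{ye}; neither involves convexity. First, conditionally on
the past and on $u_i$, we have $\EE e^{\lambda b_i}\le e^{C\lambda^2\sigma^2}$
for all real $\lambda$. Second, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:bsum}
 \sum_{i<T}b_i^2\le2\sigma^2(T/d+\Lambda).
\end{equation}

\paragraph{Weighted recursion.}
Smoothness of the samples gives $x_{i+1}=x_i-h_i(a_i-b_i+\beta_i)\bar u_i$,
with $|\beta_i|\le L\alpha\norm{u_i}/2$. Smoothness of $f$ and
$|a_i\beta_i|\le a_i^2/4+\beta_i^2$ then give
\[
 \Delta_{i+1}\le\Delta_i-\tfrac9{16}h_ia_i^2+h_ia_ib_i+2Lh_i^2b_i^2
 +2h_i\beta_i^2 .
\]
Let $\zeta_i$ be the squared cosine between $\bar u_i$ and $\nabla f(x_i)$,
using any fixed direction if the gradient vanishes. Given the past,
$\EE\zeta_i=1/d$ and $\EE\zeta_i^2\le3/d^2$. The PL inequality gives
$h_ia_i^2/2\ge4d\zeta_i\Delta_i/T_i$. Put $q_i=T_{i+1}^2h_i\le8dN/\mu$. Since
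$T_i^2\le T_{i+1}^2\le T_i^2+3T_i$,
\begin{equation}\label{eq:rec}
 T_{i+1}^2\Delta_{i+1}-T_i^2\Delta_i\le
 T_i\Delta_i(3-4d\zeta_i)+q_i\bigl(a_ib_i-\tfrac1{16}a_i^2\bigr)
 +2Lq_ih_ib_i^2+2q_i\beta_i^2 .
\end{equation}
Set $U=T_0\Delta+dL\sigma^2/\mu^2+d^2L^2\alpha^2N/\mu$. For a large universal
constant $K$, stop at the first $i$ with $T_i^2\Delta_i>KNU$. We bound the
partial sums of the four terms in Eq.~\eqref{eq:rec} up to this time, each with
failure probability $\delta/4$.

\paragraph{Contraction term.}
Before stopping, $y_i=T_i\Delta_i\le KNU/T_0$. For $\lambda=T_0/(24KNU)$, the
inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives
\[
 \EE\bigl[e^{\lambda y_i(3-4d\zeta_i)}\mid\text{past}\bigr]
 \le e^{-\lambda y_i+24\lambda^2y_i^2}\le1 .
\]
By Ville's inequality, the partial sums are at most
$\Lambda/\lambda\le72KNU/(32d)\le KNU/2$.

\paragraph{Linear noise term.}
For $\lambda=c\mu/(dN\sigma^2)$, the conditional sub-Gaussian bound shows that
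$\exp(\lambda q_i(a_ib_i-a_i^2/16))$ has conditional mean at most one. Ville's
inequality bounds the partial sums by $CdN\sigma^2\Lambda/\mu\le CNU$.

\paragraph{Quadratic noise and smoothing terms.}
We have $Lq_ih_i\le CLd^2/\mu^2$ and $d\Lambda\le N$. By Eq.~\eqref{eq:bsum},
the third sum is at most $CNdL\sigma^2/\mu^2\le CNU$. The chi-square bound of
\citet{laurent} gives $\sum_{i<T}\norm{u_i}^2\le2dT+3\Lambda\le3dN$ with
probability at least $1-\delta/4$. The fourth sum is then at most
$Cd^2N^2L^2\alpha^2/\mu\le CNU$.

\paragraph{Conclusion.}
Suppose that all four bounds hold and that stopping occurs at some $i\le T$.
Summing Eq.~\eqref{eq:rec} gives
$T_i^2\Delta_i\le T_0^2\Delta+(K/2+C)NU\le KNU$ for large $K$, a contradiction.
Hence $\Delta_T\le KU/N$ with probability at least $1-\delta$. \qed

\end{document}
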